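# Cube-Root Minimax Regret for Job Dispatching with Unknown Service Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A dispatcher sends jobs arriving at rate $\lambda$ to $K$ parallel queues with unknown service rates. Choudhury, Joshi, Wang and Shakkottai gave a policy with instance-dependent regret $\tilde O(\sqrt T)$ against optimal weighted random routing, and asked for a matching lower bound. We show that the worst-case exponent is $1/3$. We assume that the horizon $T$ is known, and that a known margin keeps the service rates away from $0$ and $1$ and the load away from $1$.

For policies whose routing probabilities vary slowly, the minimax regret is $\Theta(\min\{\sqrt{K\lambda T},KT^{1/3}\})$ whenever $\lambda\le1/2$ and $\lambda T/K$ exceeds a constant. For arbitrary policies, including those that use queue lengths, the minimax regret at the worst arrival rate is of order $K^{2/3}T^{1/3}$, up to a factor $\min\{K^{1/3},\ln^{2/3}T\}$, whenever $T/K$ exceeds a constant. At a fixed arrival rate, queue lengths reduce the regret to $O(K\ln^2T/\lambda)$. None of these bounds assumes a gap between the used and unused servers.

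## 1 Introduction

A dispatcher that splits jobs among heterogeneous servers needs to know how fast they are. Choudhury, Joshi, Wang and Shakkottai [5] studied the cost of learning this from the jobs themselves. Their benchmark is optimal weighted random routing (OWR), which uses the best fixed routing probabilities. They proved that a forced-exploration policy accumulates $O(\sqrt T\ln^{3/2}T)$ more queue length than OWR. They left open a matching lower bound, and the regret of policies that use queue lengths.

Their guarantee depends on a *tolerance gap* $\Delta_{\mathcal S}$, the largest error in the rates that cannot change the set of servers used by OWR. It applies after a time that is exponential in $\Delta_{\mathcal S}^{-2}$. It therefore gives little information about servers that are only just worth using.

Such servers determine the worst case. Informally, a server whose rate is $\delta$ above the threshold for use should receive traffic of order $\delta$, and ignoring it costs about $\delta^2T$. Distinguishing it from a server $\delta$ below the threshold takes $\delta^{-2}$ jobs, each of which may lose $\delta$. The two costs balance at $T^{1/3}$.

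This calculation treats the queues as being in steady state. A learner can do better than steady state by reacting to the backlog, and worse by overloading a server that it overestimates. We must control both effects.

### 1.1 Main Contributions and Organization

We assume a known horizon, $\lambda T\ge K$, service rates in $[\eta,1-\eta]$ and load at most $1-\eta$, for a known $\eta\le1/5$. The *movement* of a policy is the expected total variation of its routing rates over time.

- **Slowly varying policies.** For $\lambda\le1/2$, the worst-case regret is $\Omega(\min\{\sqrt{K\lambda T},KT^{1/3}\})$, less a correction governed by the movement (Theorem 1). A policy with movement $O(K)$ that ignores queue lengths attains this rate without logarithmic factors (Theorem 3).
- **Arbitrary policies.** In light traffic, every policy obeys the same lower bound up to an additive constant (Theorem 2). This gives $\Omega(K^{2/3}T^{1/3})$ at the worst arrival rate once $T/K$ is large. A policy that uses queue lengths has regret $O(K\ln^2T/\lambda)$ (Theorem 4). Hence both exponents are sharp, and Theorem 1 would be false without its movement term.

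The lower bounds are minimax bounds, so their hard instances depend on $T$.

Section 2 gives the model and Section 3 describes the benchmark. Section 4 proves the lower bounds. Sections 5 and 6 present and analyze the policies. All lemmas are proved in the appendix.

### 1.2 Related Work

Queueing regret has mostly been studied for central queues that choose among servers. Krishnasamy et al. [11] and Stahlbuhk et al. [14] give instance-dependent bounds, and Freund et al. [7] study the transient cost of learning. Bae and Lee [3] obtain minimax rates in a contextual model. For two parallel queues, van Kempen et al. [9] learn shortest-expected-delay routing with bounded regret, measured in mismatched decisions. We know of no published gap-free rate or lower bound for the regret of [5].

Without queueing dynamics, our problem is a bandit with a strongly convex cost on the simplex. Berthet and Perchet [4] and Fontaine et al. [6] give square-root-type rates for such problems, and faster rates that depend on the distance of the optimum from the boundary. Ji et al. [8] treat KL regularization, where the optimum has full support. Our cube-root rate comes from optima near the boundary.

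We borrow several tools. The confidence bonus is that of MOSS [1], and the change of measure follows the pattern of [2]. Improving a random split by one step of policy iteration goes back to Krishnan [10]. Our random handicaps are related to unbalanced bandit indices [12] and to the subsampling of arms [15].

## 2 Problem Formulation

### 2.1 System Model

We use the model of [5], with $K\ge2$ servers and slots $t=0,\dots,T-1$. In each slot a job arrives with probability $\lambda\in(0,1)$. Let $A_i(t)$ indicate that a job is sent to server $i$, and let $S_i(t)$ be independent Bernoulli$(\mu_i)$ variables. The queues start empty and satisfy
$$Q_i(t+1)=(Q_i(t)+A_i(t)-S_i(t))^+ .$$
We write $|Q|=\sum_iQ_i$.

Server $i$ *works* in slot $t$ if $Q_i(t)+A_i(t)>0$. The dispatcher is told when services start and end, so it sees $S_i(t)$ in exactly these slots. Let $n_i(t)$ count the working slots before $t$. Their outcomes form an initial segment of an i.i.d. Bernoulli$(\mu_i)$ sequence. Let $\hat\mu_i(n)$ be the mean of the first $n$ terms of that sequence.

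### 2.2 Policies and Their Movement

Let $\mathcal F_t$ be the dispatcher's history before slot $t$, including its private randomness. This history determines $Q(t)$. A *policy* knows $K,\lambda,T,\eta$ and chooses an $\mathcal F_t$-measurable vector
$$a(t)\in\Lambda=\Big\{a\ge0:\sum_ia_i=\lambda\Big\}.$$
An arriving job goes to server $i$ with probability $a_i(t)/\lambda$.

**Definition 1 (Movement).** The movement of a policy is $M=\mathbb E\sum_{t=1}^{T-1}\|a(t)-a(t-1)\|_1$.

### 2.3 Measuring Performance in the Worst Case

**Definition 2 (Regret).** With $Q^*$ the queue process under OWR, the regret is $\Psi=\mathbb E\sum_{t<T}(|Q(t)|-|Q^*(t)|)$.

Fix $\eta\in(0,1/5]$. The service rates range over
$$\mathcal U=\Big\{\mu\in[\eta,1-\eta]^K:\lambda\le(1-\eta)\sum_i\mu_i\Big\}.$$
The letters $c,C$ denote positive constants that depend only on $\eta$ and may change from line to line. Unless stated otherwise, $\lambda T\ge K$. Define
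$$m=\min\{\sqrt{\lambda T/K},\,T^{1/3}\}\ge1 .$$
Checking the two cases gives
$$Km^2\le\lambda T\le Km^3,\qquad T\min\{\lambda/m,\,K/m^2\}\le Km. \tag{1}$$

## 3 Optimal Weighted Random Routing for Known Service Rates

A queue fed at a constant rate $a<\mu$ has a geometric stationary law with mean $g(a,\mu)=a(1-\mu)/(\mu-a)$. OWR uses the vector $a^*\in\Lambda$ that minimizes $F(a)=\sum_ig(a_i,\mu_i)$ subject to $a_i<\mu_i$. Write $F^*=F(a^*)$ and
$$\phi(u)=\frac{1-u}{u},\qquad s(u)=\sqrt{u(1-u)},\qquad\psi(a,u)=\frac{u-a}{s(u)}.$$
Thus $\phi_i=\phi(\mu_i)$ is the expected cost of a job that does not wait at server $i$.

For $u\in[\eta,1-\eta]^K$, define
$$W_i(u)=(u_i-\theta(u)s(u_i))^+,$$
where $\theta(u)$ is the unique real number for which $W(u)\in\Lambda$. Then $\psi(W_i(u),u_i)\le\theta(u)$, with equality when $W_i(u)>0$. Since $\partial_ag=\psi^{-2}$, the optimality conditions give $a^*=W(\mu)$. This is the formula of [5].

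To allow for overload, put
$$\rho=\eta^3/2,\qquad\bar g(a,\mu)=\frac{a(1-\mu)}{\max\{\mu-a,\rho\}},\qquad\bar F(a)=\sum_i\bar g(a_i,\mu_i).$$

**Lemma 1 (Sensitivity of OWR).** Let $\mu\in\mathcal U$, $u,u'\in[\eta,1-\eta]^K$ and $a=W(u)$.

(a) If $\lambda\le K\eta/2$, or if $u_i\ge\mu_i-\eta^2/2$ for all $i$, then $u_i-a_i\ge2\rho$ for all $i$. In particular, $\mu_i-a_i^*\ge2\rho$.

(b) $\|W(u)-W(u')\|_1\le C\|u-u'\|_1$.

(c) Let $x_i=(u_i-\mu_i)^+$ and $z_i=(\mu_i-u_i)^+$. Both $\bar F(a)-F^*$ and $\|a-a^*\|_2^2$ are at most
$$C\sum_i\big(\min\{a_ix_i,x_i^2\}+\min\{a_i^*z_i,z_i^2\}\big).$$

We next relate steady-state cost to actual cost. Under any policy, $Q_i$ rises by one with conditional probability $a_i(1-\mu_i)$. If it is positive, it falls by one with probability $a_i(1-\mu_i)+(\mu_i-a_i)$. For $V(q)=q(q+1)/2$, this gives
$$\mathbb E[V(Q_i(t+1))-V(Q_i(t))\mid\mathcal F_t]=a_i(t)(1-\mu_i)-(\mu_i-a_i(t))Q_i(t). \tag{2}$$
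Rearranging and summing, for any constant $b\in[0,\mu_i)$ and any $t_0<T$,
$$\mathbb E\sum_{t=t_0}^{T-1}\big(Q_i(t)-g(b,\mu_i)\big)=\frac{\mathbb E\Big[\sum_{t=t_0}^{T-1}(a_i(t)-b)(Q_i(t)+1-\mu_i)+V(Q_i(t_0))-V(Q_i(T))\Big]}{\mu_i-b}. \tag{3}$$
This also holds conditionally on $\mathcal F_{t_0}$.

Each OWR queue is dominated by its stationary law, so $\mathbb EV(Q_i^*(T))\le Ca_i^*$. Taking $b=a_i^*$ and $t_0=0$ in (3) yields
$$TF^*-C\le\mathbb E\sum_{t<T}|Q^*(t)|\le TF^*. \tag{4}$$

## 4 Lower Bounds on the Regret

In this section we take $\eta=1/5$, so all constants are absolute. Decreasing $\eta$ only enlarges $\mathcal U$.

**Theorem 1 (Regret versus Movement).** Let $\lambda\le1/2$ and $\lambda T\ge K$. For every policy there is a $\mu\in\mathcal U$ at which
$$\Psi\ge cKm-C(M+K)\ln^2(2m).$$

**Theorem 2 (Lower Bound for Every Policy).** There is a $c_0>0$ such that, if $K/T\le\lambda\le c_0(K/T)^{1/3}$, then for every policy there is a $\mu\in\mathcal U$ at which
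$$\Psi\ge c\sqrt{K\lambda T}-10 .$$

### 4.1 The Hard Instances

Set
$$k=\min\{K-1,\lfloor T/m^3\rfloor\},\quad J=\Big\lfloor\frac{K-1}k\Big\rfloor,\quad\delta=\frac1{40m},\quad\alpha=\frac{km^2}{4000\,T}.$$
Then $K/4\le Jk<K$ and $\alpha\le\delta/100$. By (1), $J\alpha\le\lambda$.

Server 1 has rate $3/4$ and cost $g_1(a)=a/(3-4a)$. On $[0,1/2]$ we have $g_1'\in[1/3,3]$ and $0\le g_1''\le24$. Put
$$\bar a=\lambda-J\alpha/2,\qquad\nu=g_1'(\bar a),\qquad F_0=g_1(\bar a)+\nu(\lambda-\bar a).$$
Every other server is either *good*, with $\phi_i=\nu-\delta$, or *bad*, with $\phi_i=\nu+4\delta$. In both cases $\phi_i\in(1/4,4)$, so $\mu\in\mathcal U$.

Form $J$ disjoint groups of $k$ servers from $\{2,\dots,K\}$. Independently in each group, with probability $1/2$ one uniformly chosen server is good. All remaining servers are bad. Let $\bar{\mathbb E}$ denote expectation over both this prior and the queueing process.

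A dispatcher that knows the rates can send rate $\alpha$ to each good server and the rest to server 1. The rate at server 1 then has mean $\bar a$ and variance $J\alpha^2/4$. Also
$$g(a,\mu_i)=\phi_ia+\frac{\phi_ia^2}{\mu_i-a}, \tag{5}$$
so each good server costs at most $(\nu-\delta)\alpha+40\alpha^2$. Therefore
$$T\,\bar{\mathbb E}F^*\le T\big(F_0-\tfrac12J\alpha\delta+23J\alpha^2\big)\le TF_0-\tfrac14TJ\alpha\delta\le TF_0-c_1Km \tag{6}$$
for an absolute constant $c_1>0$.

### 4.2 Proofs of Theorems 1 and 2

Let $N_i=\sum_{t<T}a_i(t)$. The first lemma limits the gain from reacting to the queues.

**Lemma 2 (Cost of an Arbitrary Policy).** For $\lambda\le1/2$ and $\mu\in\mathcal U$, every policy satisfies

(a) $\mathbb E\sum_{t<T}|Q(t)|\ge\mathbb E\sum_{t<T}\bar F(a(t))-C(M+K)\ln^2(2m)$;

(b) $\mathbb E\sum_{t<T}|Q(t)|\ge\sum_i\phi_i\mathbb EN_i-10$.

The second lemma says that searching for the good servers does not pay.

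**Lemma 3 (Unprofitable Search).** If $H>0$ and $800H\delta^2\le k$, then under every policy the quantity
$$\Gamma_H=\sum_{i\text{ good}}\min\{N_i,H\}-4\sum_{i\text{ bad}}N_i$$
satisfies $\bar{\mathbb E}\Gamma_H\le0$.

*Proof of Theorem 1.* For $a\in\Lambda$, convexity gives
$$\bar g(a_1,\mu_1)=g_1(a_1)\ge F_0-\nu\sum_{i\ge2}a_i. \tag{7}$$
For $i\ge2$ we have $\bar g(a_i,\mu_i)\ge\phi_ia_i+a_i^2/4$. This follows from (5) if $\mu_i-a_i\ge\rho$, and from $\bar g\ge50a_i$ otherwise.

Take $H=T\min\{\delta,\lambda\}$. By Cauchy–Schwarz,
$$\sum_{t<T}\bar F(a(t))\ge TF_0+\sum_{i\ge2}\Big((\phi_i-\nu)N_i+\frac{N_i^2}{4T}\Big)\ge TF_0-\delta\Gamma_H .$$
The last step uses $N_i\le\lambda T$ and $\delta N-N^2/(4T)\le\delta\min\{N,\delta T\}$.

Either $T/m^3=1$ or $\lambda T/m^2=K$. In both cases
$$1600H\delta^2\le\min\{T/m^3,\lambda T/m^2\}\le2k,$$
so Lemma 3 applies. Combining it with Lemma 2(a), (4) and (6) gives
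$$\bar{\mathbb E}\big[\Psi+C(M+K)\ln^2(2m)\big]\ge c_1Km .$$
Some instance attains at least this average. ∎

*Proof of Theorem 2.* Take $c_0\le1/2$. Then $\lambda\le1/2$, $m=\sqrt{\lambda T/K}$ and $T/m^3\ge K$, so $k=K-1$. Lemma 3 applies with $H=\lambda T$, because $800H\delta^2=K/2\le k$.

By (5), $\phi_1a_1\ge g_1(a_1)-2\lambda^2$. With (7), this gives
$$\sum_i\phi_iN_i\ge TF_0-\delta\Gamma_H-2\lambda^2T.$$
Lemma 2(b), (4) and (6) now yield
$$\bar{\mathbb E}\Psi\ge c_1\sqrt{K\lambda T}-2\lambda^2T-10\ge(c_1-2c_0^{3/2})\sqrt{K\lambda T}-10 .$$
Choose $c_0$ small enough. ∎

**Remark.** The $n$th observation changes $\hat\mu_i$ by at most $1/n$. By Lemma 1(b), the policy of [5], with its estimates clipped to $[\eta,1-\eta]$, therefore has movement $O(K\ln T)$. Its exploration schedule adds only $O(1)$. Theorem 1 thus gives it worst-case regret $\Omega(KT^{1/3})$ for fixed $K$ and $\lambda\le1/2$ as $T\to\infty$. The same holds for any fixed Lipschitz function of the estimates.

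## 5 Proposed Dispatching Policies for Unknown Service Rates

### 5.1 An Optimistic Weighted Random Routing Policy

The first policy applies OWR to optimistic estimates that are never allowed to increase. Let $\gamma(n)=\sqrt{6\ln_+(m^2/n)/n}$, where $\ln_+=\max\{\ln,0\}$.

> **Algorithm 1.**
> 1. For each server, let $U_i(0)=1-\eta$ and
> $$U_i(n)=\max\big\{\eta,\ \min\{U_i(n-1),\ \hat\mu_i(n)+\gamma(n)\}\big\}.$$
> 2. In slot $t$, set $u_i(t)=U_i(n_i(t))$ and route with $a(t)=W(u(t))$.

### 5.2 A Policy That Uses Queue Lengths

When OWR spreads its traffic over many similar servers, a dispatcher that sees the queues can do as well with only a few of them. The second policy uses random handicaps to select a few servers for accurate estimation.

Let $[x]$ denote $x$ clipped to $[\eta,1-\eta]$, and let $\ell=\lceil1/\rho\rceil+1$. Define
$$\underline\phi_i(t)=\phi\Big(\Big[\hat\mu_i(n_i(t))+\sqrt{2\ln T/n_i(t)}\Big]\Big).$$
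A clipped estimate based on no observations is taken to be $1-\eta$. We choose small constants $\kappa,\sigma,\tau,\epsilon$, in that order, depending only on $\eta$.

> **Algorithm 2.**
> 1. Route uniformly until $t_0=\min\{T,\lceil4K\ln T/(\lambda\epsilon^2)\rceil\}$. Set $v_i=[\hat\mu_i(n_i(t_0))]$ and $b=W(v)$. Use one of the following two modes for all remaining slots.
> 2. *Mode A*, if $\max_ib_i\ge\tau$. Relabel the servers so that $b_1\ge\tau$. Route according to $b$, except that a job drawn for server 1 goes to server 2 when $Q_1(t)\ge\ell$ and $Q_2(t)=0$.
> 3. *Mode B*, otherwise. The *candidates* are $\mathcal C=\{i:\phi(v_i)\le\min_j\phi(v_j)+\sigma\}$. Draw, once, independent handicaps $\beta_i$ uniform on $[0,\kappa\lambda]$. Send each job to the empty candidate that minimizes $\underline\phi_i(t)+\beta_i$. If no candidate is empty, send it to a uniformly random candidate.

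## 6 Regret Analysis

**Theorem 3 (Upper Bound with Small Movement).** If $\lambda T\ge K$ and $\mu\in\mathcal U$, then Algorithm 1 has $M\le CK$ and
$$\Psi\le CKm=C\min\{\sqrt{K\lambda T},KT^{1/3}\}.$$

**Theorem 4 (Upper Bound with Queue Lengths).** If $\lambda T\ge K$ and $\mu\in\mathcal U$, then Algorithm 2 has $\Psi\le CK\ln^2T/\lambda$.

### 6.1 Proof of Theorem 3

Each $u_i(t)$ is nonincreasing in $t$. Hence Lemma 1(b) gives, on every sample path,
$$\sum_t\|a(t)-a(t-1)\|_1\le CK. \tag{8}$$

Every arrival at server $i$ increases $n_i$. Thus $Q_i(t)\le n_i(t)$. For the same reason, if $\xi\ge0$ and $\xi(n_i(t))$ is $\mathcal F_t$-measurable, then under any policy
$$\mathbb E\sum_{t<T}a_i(t)\xi(n_i(t))=\mathbb E\sum_{t<T}A_i(t)\xi(n_i(t))\le\mathbb E\sum_{n<T}\xi(n). \tag{9}$$

**Lemma 4 (Estimation Error).** Let $X_i(n)=(U_i(n)-\mu_i)^+$ and $Z_i=\sup_n(\mu_i-U_i(n))^+$. Then

(a) $\mathbb EZ_i^2\le C/m^2$ and $\mathbb P(Z_i>\eta^2/2)\le Cm^{-24}$;

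(b) $\mathbb E\sum_nX_i(n)\mathbf 1\{X_i(n)>1/m\}\le Cm$;

(c) $\sum_n(n+1)^6\,\mathbb P(X_i(n)>\rho)\le Cm$.

**Steady-state cost.** In Lemma 1(c), use $z_i\le Z_i$ and
$$\min\{a_ix_i,x_i^2\}\le a_ix_i\mathbf 1\{x_i>1/m\}+\min\{a_i/m,1/m^2\}.$$
By (9), Lemma 4(a), Lemma 4(b) and (1),
$$\mathbb E\sum_{t<T}\big(\bar F(a(t))-F^*\big)\le CKm+CT\min\{\lambda/m,K/m^2\}\le CKm. \tag{10}$$

**Overloaded slots.** Let $O_i(t)=\mathbf 1\{a_i(t)>\mu_i-\rho\}$. We claim that
$$\mathbb E\sum_{i,t}O_i(t)(1+Q_i(t))^6\le CKm. \tag{11}$$
Let $G$ be the event that $u_i(t)-a_i(t)\ge2\rho$ for all $i$ and $t$. If $\lambda\le K\eta/2$, then $G$ always holds by Lemma 1(a). Otherwise $K<2/\eta$ and $m\ge cT^{1/3}$, so Lemmas 1(a) and 4(a) give $\mathbb P(G^c)\le CT^{-8}$. In either case $G^c$ contributes at most $C$ to (11).

On $G$, an overloaded server has $X_i(n_i(t))>\rho$ and $a_i(t)\ge\eta/2$. Its summand is therefore at most
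$$\tfrac2\eta\,a_i(t)(1+n_i(t))^6\,\mathbf 1\{X_i(n_i(t))>\rho\}.$$
Now (9) and Lemma 4(c) prove (11).

**A moment bound.** At $Q_i=q\ge1$, the drift of $Q_i^7$ is
$$a_i(1-\mu_i)\big((q+1)^7-2q^7+(q-1)^7\big)-(\mu_i-a_i)\big(q^7-(q-1)^7\big).$$
When $O_i=0$, this is at most $Ca_iq^5-\rho q^6$. At $q=0$ the drift is at most $a_i$. Hence in every state it is at most
$$Ca_i-\rho q^6/2+CO_i(1+q)^6.$$
Summing, and using (11) and (1),
$$\mathbb E\sum_{i,t}Q_i(t)^6\le C(\lambda T+Km)\le CKm^3. \tag{12}$$

**Actual cost.** Multiply (2) by $w_i(t)=1/\max\{\mu_i-a_i(t),\rho\}$ to get
$$Q_i(t)\le\bar g(a_i(t),\mu_i)+CO_i(t)Q_i(t)-w_i(t)\,\mathbb E[V(Q_i(t+1))-V(Q_i(t))\mid\mathcal F_t].$$
Sum the last term by parts. The initial term vanishes, the terminal term is nonpositive, and $w_i$ is Lipschitz in $a_i$. Its total contribution is therefore at most
$$C\,\mathbb E\sum_{i}\sum_{t=1}^{T-1}|a_i(t)-a_i(t-1)|\,V(Q_i(t)).$$
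Since $V(q)\le q^2\le m+q^6/m^2$, this is at most $CKm$ by (8) and (12). Together with (10), (11) and (4), this proves the theorem. ∎

### 6.2 Proof of Theorem 4

Let $\mathcal E$ be the event that $|\hat\mu_i(n)-\mu_i|\le\sqrt{2\ln T/n}$ for all $i$ and $1\le n\le T$. Since $K\le T$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2T^{-2}$.

Put $T'=T-t_0$ and $Y=(1+|Q(t_0)|)^2$. Let $\Sigma$ be the conditional expectation of $\sum_{t_0\le t<T}|Q(t)|$ given the history of the uniform phase.

**Lemma 5 (Mode A).** If $\|v-\mu\|_\infty\le\epsilon$ and Mode A is used, then $\Sigma\le T'F^*+CY$.

**Lemma 6 (Mode B).** If $\|v-\mu\|_\infty\le\epsilon$ and Mode B is used, then
$$\Sigma\le T'F^*+CY+\frac{CK\ln^2T}{\kappa\lambda}+CT\,\mathbb P(\mathcal E^c\mid\text{uniform phase}).$$

Both $\mathbb EY$ and the expected cost of the uniform phase are at most $CK\ln^2T$. Indeed, if $\lambda\le K\eta/2$, each queue in that phase is dominated by a geometric variable of mean at most $C\lambda/K$. Otherwise $t_0\le C\ln T$, and we use $|Q(t)|\le t$.

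Suppose $t_0<T$. By Chernoff's bound, every server receives at least $2\ln T/\epsilon^2$ jobs in the uniform phase, except with probability at most $T^{-2}$. Together with $\mathcal E$, this implies $\|v-\mu\|_\infty\le\epsilon$. The total cost never exceeds $T^2$, so the failure of this inequality contributes $O(1)$. Lemmas 5 and 6 and (4) finish the proof. ∎

### 6.3 The Minimax Rates

**Corollary 1.** (a) Let $\lambda\le1/2$ and $\lambda T\ge CK$. Fix a budget between $CK$ and $cKm/\ln^2(2m)$. Among policies whose movement stays within this budget on $\mathcal U$,
$$\inf_{\text{policy}}\ \sup_{\mu\in\mathcal U}\Psi=\Theta\big(\min\{\sqrt{K\lambda T},KT^{1/3}\}\big).$$

(b) Let $T\ge CK$. Among all policies, with $\lambda$ ranging over all values for which $\mathcal U\ne\emptyset$,
$$cK^{2/3}T^{1/3}\le\sup_\lambda\ \inf_{\text{policy}}\ \sup_{\mu\in\mathcal U}\Psi\le CK^{2/3}T^{1/3}\min\{K^{1/3},\ln^{2/3}T\}.$$

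*Proof.* Part (a) combines Theorems 1 and 3. The lower bound in (b) is Theorem 2 at $\lambda=c_0(K/T)^{1/3}$.

For the upper bound with $\lambda T\ge K$, use whichever algorithm has the smaller guarantee. Theorem 3 gives $CKT^{1/3}$, and
$$\min\Big\{\sqrt{K\lambda T},\frac{K\ln^2T}\lambda\Big\}\le(K\lambda T)^{1/3}\Big(\frac{K\ln^2T}\lambda\Big)^{1/3}=K^{2/3}T^{1/3}\ln^{2/3}T .$$
If $\lambda T<K$, then $\lambda\le K\eta/2$, and uniform routing costs at most $C\lambda T\le CK$. ∎

## 7 Concluding Remarks

With a known horizon and rates in $\mathcal U$, the worst-case cost of learning OWR grows as $T^{1/3}$. Slowly varying policies pay it at every fixed $\lambda\le1/2$. Policies that use queue lengths pay a polynomial cost only in light traffic, and their worst case has a smaller power of $K$.

We have not removed the logarithmic factor in Corollary 1(b) for large $K$. We have also not treated unknown horizons or optimized the dependence on $\eta$, which governs heavy traffic.

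## Appendix A: Proof of Lemma 1

**(a)** Since $\sum_i\mu_i-\lambda\ge K\eta^2$, either hypothesis gives $\sum_iu_i-\lambda\ge K\eta^2/2$. Now $u_i-a_i=\min\{u_i,\theta(u)s(u_i)\}$ and $\eta\le s(u_i)\le1/2$. Summing over $i$ shows $\theta(u)\ge\eta^2$. Hence $u_i-a_i\ge\eta^3$.

**(b)** Since $\psi(a_i,u_i)\le\theta(u)$, with equality when $a_i>0$,
$$\sum_i(a_i-a_i')\psi(a_i,u_i)\ge0\qquad\text{for all }a'\in\Lambda. \tag{13}$$
Also, for scalars $a\in[0,1]$ and $u\in[\eta,1-\eta]$,
$$0\le\partial_u\psi(a,u)=\frac{u(1-a)+a(1-u)}{2s(u)^3}\le C. \tag{14}$$

It suffices to treat $u,u'$ that differ in one coordinate $j$. Put $a'=W(u')$. Adding (13) to its counterpart for $a'$ gives
$$\sum_i\frac{(a_i-a_i')^2}{s(u_i')}\le(a_j-a_j')\big(\psi(a_j,u_j)-\psi(a_j,u_j')\big).$$
Thus $|a_j-a_j'|\le C|u_j-u_j'|$. The other coordinates change only through $\theta$, so they all move in the same direction. Hence $\|a-a'\|_1=2|a_j-a_j'|$.

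**(c)** Put $\theta=\theta(\mu)$, $\Delta_i=a_i-a_i^*$ and $\zeta_i=\theta-\psi(a_i^*,\mu_i)\ge0$. Then $\sum_i\Delta_i=0$ and $\zeta_ia_i^*=0$. We have
$$\bar g(a_i,\mu_i)\le g(a_i^*,\mu_i)+(\theta-\zeta_i)^{-2}\Delta_i+C\Delta_i^2 .$$
For $a_i\le\mu_i-\rho$ this is Taylor's theorem. Otherwise it follows from $\Delta_i\ge\rho$ and $\bar g\le1/\rho$.

By (a), $\theta-\zeta_i\ge4\rho$, so $0\le(\theta-\zeta_i)^{-2}-\theta^{-2}\le C\zeta_i$. Hence $\bar F(a)-F^*\le CD$, where
$$D=\sum_i\Big(\zeta_ia_i+\frac{\Delta_i^2}{s(\mu_i)}\Big)=-\sum_i\Delta_i\psi(a_i,\mu_i).$$
Note that $D\ge\|\Delta\|_2^2$. By (13) and (14),
$$D\le\sum_i\Delta_i\big(\psi(a_i,u_i)-\psi(a_i,\mu_i)\big)\le C\sum_i(\Delta_i^+x_i+\Delta_i^-z_i).$$
Writing $D=2D-D$ gives
$$D\le\sum_i\big(2C\Delta_i^+x_i+2C\Delta_i^-z_i-\Delta_i^2\big).$$
If $\Delta_i\ge0$, the summand is at most $\min\{2Ca_ix_i,C^2x_i^2\}$. Otherwise it is at most $\min\{2Ca_i^*z_i,C^2z_i^2\}$. ∎

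## Appendix B: Proofs of the Lemmas for Theorems 1 and 2

### B.1 Proof of Lemma 2

**(a)** We replace $V$ by a bounded function that satisfies a one-sided form of (2). Define $\chi(0)=0$ and
$$\chi(q+1)=\min\{q+1,\ (1+\rho)\chi(q)+m^{-3}\}.$$
For $q\ge1$ we have $\chi(q)\ge m^{-3}$. Beyond $q=1/\rho$, the sequence grows by a factor of at least $1+\rho$ until $\chi(q)=q$, and this equality then persists. So $\chi(q)=q$ for $q\ge C\ln(2m)$, and
$$\tilde V(q)=\sum_{j\le q}(j-\chi(j))\in[0,C\ln^2(2m)].$$

Fix a server and a slot, and write $y=a_i(1-\mu_i)$ and $r=\mu_i-a_i$. The drift of $\tilde V$ at $q$ equals
$$y-rq-\big(y\chi(q+1)-(y+r)\chi(q)\big).$$
The bracket is at most $ym^{-3}+(y\rho-r)\chi(q)\le ym^{-3}+(\rho-r)^+q$. So the drift is at least $(1-m^{-3})y-\max\{r,\rho\}q$. With $w_i(t)=1/\max\{r,\rho\}$, this says
$$Q_i(t)\ge(1-m^{-3})\bar g(a_i(t),\mu_i)-w_i(t)\,\mathbb E[\tilde V(Q_i(t+1))-\tilde V(Q_i(t))\mid\mathcal F_t].$$

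Sum over $i$ and $t$. The weights are bounded and Lipschitz in $a_i$, so summation by parts bounds the expected drift terms by $C(M+K)\ln^2(2m)$. Finally, $m^{-3}\sum_t\bar F(a(t))\le\lambda T/(\rho m^3)\le CK$ by (1).

**(b)** We have $Q_i(t+1)\ge(1-S_i(t))(Q_i(t)+A_i(t))$. Therefore
$$\mathbb EQ_i(t)\ge\sum_{j<t}(1-\mu_i)^{t-j}\,\mathbb Ea_i(j).$$
Summing over $t<T$ gives at least $\phi_i\sum_{j<T}(1-(4/5)^{T-1-j})\,\mathbb Ea_i(j)$. Since $\phi_i\le4$, the total shortfall from $\sum_i\phi_i\mathbb EN_i$ is at most $20\lambda\le10$. ∎

### B.2 Proof of Lemma 3

Fix a group and condition on the rates outside it. Let $\mathbb P_0$ be the law of the history when the whole group is bad, and $\mathbb P_i$ the law when its server $i$ is good.

Departures cannot exceed arrivals, so $\mathbb E_0n_i(T)\le5\,\mathbb E_0N_i$. The good and bad rates lie in $[1/5,4/5]$ and differ by at most $5\delta$. Apply the chain rule for relative entropy (as in [13, Lemma 15.1]) and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. This gives
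$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0n_i(T)\,\mathrm{kl}(\mu_{\rm bad},\mu_{\rm good})\le800\,\delta^2\,\mathbb E_0N_i .$$

For any $X\in[0,1]$, the Donsker–Varadhan inequality and $e^{-X}\le1-X/2$ give
$$-\mathbb E_0X\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i)+\ln\mathbb E_ie^{-X}\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i)-\tfrac12\mathbb E_iX .$$
Taking $X=\min\{N_i,H\}/H$,
$$\mathbb E_i\min\{N_i,H\}\le(2+1600H\delta^2)\,\mathbb E_0N_i\le4k\,\mathbb E_0N_i .$$
The group's expected contribution to $\Gamma_H$ is thus at most
$$\frac1{2k}\sum_i\mathbb E_i\min\{N_i,H\}-2\sum_i\mathbb E_0N_i\le0,$$
where the sums run over the group. Bad servers outside the groups contribute nonpositive terms. ∎

## Appendix C: Proofs of the Lemmas for Theorems 3 and 4

In this appendix, the constants $C$ do not depend on $\kappa,\sigma,\tau,\epsilon$.

### C.1 Proof of Lemma 4

**(a)** We have $Z_i\le\sup_{n\ge1}(\mu_i-\hat\mu_i(n)-\gamma(n))^+$. By Hoeffding's inequality, the $n$th term exceeds $z$ with probability at most $(n/m^2)^{12}e^{-2nz^2}$. Summing over $n$ at $z=\eta^2/2$ gives the tail bound.

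For the second moment, split $n$ into blocks $(N/2,N]$ with $N=2^{-j}m^2$ and $j\in\mathbb Z$. If a term in block $j$ exceeds $z$, then
$$\max_{n\le N}n(\mu_i-\hat\mu_i(n))>Nz/2+\sqrt{3Nj^+\ln2}.$$
By Hoeffding's maximal inequality, this has probability at most $2^{-6j^+}e^{-Nz^2/2}$. Integrating against $2z\,dz$ gives
$$\mathbb EZ_i^2\le\sum_{j\in\mathbb Z}2^{1+j-6j^+}/m^2\le C/m^2.$$

**(b)** We have $X_i(0)\le1$, and $X_i(n)\le|\hat\mu_i(n)-\mu_i|+\gamma(n)$ for $n\ge1$. The terms with $1\le n\le m^2$ contribute at most $\sum_{n\le m^2}(n^{-1/2}+\gamma(n))\le Cm$. For $n>m^2$ the bonus vanishes, and each term is at most $m^3\,\mathbb EX_i(n)^4\le Cm^3/n^2$. These terms also sum to at most $Cm$.

**(c)** For $n\ge C\ln(2m)$ we have $\gamma(n)\le\rho/2$, so $\mathbb P(X_i(n)>\rho)\le e^{-n\rho^2/2}$. The sum is therefore at most $C\ln^7(2m)\le Cm$. ∎

### C.2 Proof of Lemma 5

Take $\epsilon\le\rho$. When $\|v-\mu\|_\infty\le\epsilon$, parts (a) and (c) of Lemma 1 give
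$$b_i\le\mu_i-\rho,\qquad F(b)\le F^*+C\epsilon,\qquad\|b-a^*\|_2^2\le C\epsilon. \tag{15}$$
Condition on the uniform phase, and let sums over $t$ run from $t_0$ to $T-1$.

Let $D_t=\{Q_1(t)\ge\ell,\ Q_2(t)=0\}$. On $D_t$,
$$\frac{Q_1(t)+1-\mu_1}{\mu_1-b_1}-\frac{1-\mu_2}{\mu_2-b_2}\ge\ell-\frac1\rho\ge1 .$$
Applying (3) with reference rates $b_i$ gives
$$\Sigma\le T'F(b)+CY-\tau\sum_t\mathbb P(D_t). \tag{16}$$
In particular $\Sigma\le T'/\rho+CY$. By Markov's inequality, $\sum_t\mathbb P(Q_2(t)\le2\ell)\ge T'/2-CY$.

Start from a state with $Q_2\le2\ell$. With probability at least $\pi=(\tau\eta^2)^{2\ell}$, each of the next $2\ell$ slots has a job drawn for server 1, $S_1=0$ and $S_2=1$. During such a run, $Q_1$ never falls and rises whenever it is below $\ell$. Meanwhile $Q_2$ falls to zero and stays there, because a diverted job leaves in the slot in which it arrives. So the run ends with $Q_1\ge\ell$ and $Q_2=0$.

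It follows that $\sum_t\mathbb P(D_t)\ge\pi(T'/2-CY-2\ell)$. Substitute this and (15) into (16), and choose $\epsilon$ with $C\epsilon\le\tau\pi/2$. ∎

### C.3 Proof of Lemma 6

**The benchmark.** Take $\tau\le\eta/6$. For small $\epsilon$, (15) gives $a_i^*\le2\tau$ for all $i$. Let $\mathcal S=\{i:a_i^*>0\}$, and put
$$k_0=|\mathcal S|,\quad k=|\mathcal C|,\quad p_i=a_i^*/\lambda,\quad\nu=\theta(\mu)^{-2},\quad d_i=\nu-\phi_i,\quad\bar d=\sum_ip_id_i .$$

Outside $\mathcal S$ we have $d_i\le0$. For $i\in\mathcal S$, let $y_i=\mu_i/(\mu_i-a_i^*)\in(1,3/2]$. Then $\nu=\phi_iy_i^2$, so $2\eta a_i^*\le d_i\le Ca_i^*$. Moreover,
$$\frac{g(a_i^*,\mu_i)}{a_i^*}=\phi_iy_i=\nu-\frac{y_i}{y_i+1}\,d_i\ge\nu-0.6\,d_i .$$
Summing, and using $\sum_ip_i^2\ge1/k_0$,
$$F^*\ge\lambda(\nu-0.6\,\bar d),\qquad\bar d\ge2\eta\lambda/k_0. \tag{17}$$

We have $\min_j\phi_j\in[\nu-C\tau,\nu]$. If $\tau$ and $\epsilon$ are small relative to $\sigma$, it follows that $\mathcal S\subseteq\mathcal C$ and that $d_i\ge-2\sigma$ on $\mathcal C$. Also $\lambda/k\le\lambda/k_0\le2\tau$.

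If $k=1$, then $a(t)=a^*$ and (3) proves the lemma. Assume $k\ge2$. Queues outside $\mathcal C$ only drain, and by (3) they cost at most $CY$.

**Waiting is negligible.** Write $\langle X\rangle$ for the conditional expectation of $\sum_{t_0\le t<T}X(t)$ given the uniform phase and $\beta$. Let $R=\sum_{i\in\mathcal C}Q_i$, and let $B$ be the number of nonempty candidates. For $\mathcal T\subseteq\mathcal C$, let $I_{\mathcal T}$ indicate that no queue in $\mathcal T$ is empty.

A job joins a nonempty queue only when $I_{\mathcal C}=1$. So (3) with reference rate $0$ gives
$$\langle R\rangle\le\Big\langle\sum_ia_i\phi_i\Big\rangle+\frac\lambda{\eta k}\langle I_{\mathcal C}R\rangle+CY. \tag{18}$$
At most one job arrives in a slot. Hence, for $i\ne j$, the next value of $Q_iQ_j$ is at most $(Q_i-S_i)^+Q_j+A_iQ_j+A_jQ_i$. Summing over ordered pairs of candidates and over time,
$$\eta\langle(B-1)R\rangle\le2\lambda\langle R\rangle+Y. \tag{19}$$

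Since $I_{\mathcal C}R\le2(B-1)R/k$, the middle term of (18) is at most $4\lambda^2\langle R\rangle/(\eta k)^2+CY$. The coefficient of $\langle R\rangle$ here is below $1/2$. Using also $B^2\le(B-1)R+R$, we obtain, for every $\beta$,
$$\langle R\rangle+\langle B^2\rangle\le C(\lambda T'+Y). \tag{20}$$
By (17), $\lambda^2/k^2\le C\tau\bar d$. Substituting back into (18),
$$\langle R\rangle\le\lambda\nu T'-\Big\langle\sum_ia_id_i\Big\rangle+C\tau\lambda\bar dT'+CY. \tag{21}$$

**A given set often contains an empty queue.** When $I_{\mathcal T}=1$, the set $\mathcal T$ receives traffic at most $|\mathcal T|\lambda/k\le|\mathcal T|\eta/2$. Its total queue length then has drift at most $-|\mathcal T|\eta/2$. Otherwise the drift is at most $\lambda$. Thus $\frac{\eta|\mathcal T|}2\langle I_{\mathcal T}\rangle\le\lambda\langle1-I_{\mathcal T}\rangle+Y$, and so
$$\langle1-I_{\mathcal T}\rangle\ge\frac{|\mathcal T|}{|\mathcal T|+2\lambda/\eta}\,T'-CY. \tag{22}$$
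The set $\mathcal T$ may depend on $\beta$, and (22) is trivial if $\mathcal T=\emptyset$.

**The cost of estimation.** Let $h(t)$ be the maximum of $d_i-\beta_i$ over the empty servers in $\mathcal S$. If there are none, let $h(t)=-2\sigma$.

On $\mathcal E$ we have $\phi_i-\omega(n_i(t))\le\underline\phi_i(t)\le\phi_i$, where $\omega(n)=C\sqrt{\ln T/(n+1)}$. The selection rule then implies
$$\sum_ja_j(t)d_j\ge\lambda h(t)-\sum_ja_j(t)\big(\omega(n_j(t))-\beta_j\big)^+. \tag{23}$$
Off $\mathcal E$, this fails by at most $C$ per slot. By (9), the expected sum over time of the subtracted term is at most
$$\sum_j\sum_{n<T}\mathbb E(\omega(n)-\beta_j)^+\le K\sum_{n<T}\frac{\omega(n)^2}{2\kappa\lambda}\le\frac{CK\ln^2T}{\kappa\lambda}. \tag{24}$$
It remains to bound $\mathbb E_\beta\langle h\rangle$ from below.

**The negative part of $h$.** Let $0=\beta_{(0)}\le\beta_{(1)}\le\dots\le\beta_{(k_0)}$ be the ordered handicaps in $\mathcal S$. If $\mathcal S$ has an empty server, it has one of rank at most $B+1$. Also $I_{\mathcal S}\le R/k_0$. Therefore
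$$h^-\le\frac{2\sigma R}{k_0}+(B+1)^2\sum_{j=1}^{k_0}\frac{\beta_{(j)}-\beta_{(j-1)}}{j^2}.$$
Each spacing has mean $\kappa\lambda/(k_0+1)$, and (20) holds for every $\beta$. With (17), this gives
$$\mathbb E_\beta\langle h^-\rangle\le C(\sigma+\kappa)\bar dT'+CY. \tag{25}$$

**The positive part of $h$.** Call $i\in\mathcal S$ *favored* if $\beta_i\le d_i/10$. These events are independent, with probabilities $q_i\ge\min\{1,Lp_i\}$, where $L=\eta/(5\kappa)$.

For $x>0$, let $\mathcal S_x=\{i:d_i>x\}$ and $P_x=\sum_{i\in\mathcal S_x}p_i$. Let $\mathcal T_x$ be the set of favored servers in $\mathcal S_x$. We claim that
$$\mathbb E_\beta\frac{|\mathcal T_x|}{|\mathcal T_x|+2\lambda/\eta}\ge0.9\,P_x. \tag{26}$$

Suppose first that some $i\in\mathcal S_x$ has $Lp_i\ge1$. Then $|\mathcal T_x|\ge1$ almost surely, and $\lambda=a_i^*/p_i\le2\tau L$. The left side of (26) is at least $1/(1+4\tau L/\eta)$. This is at least $0.9$ when $\tau$ is small relative to $\kappa$.

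Otherwise $q:=\mathbb E_\beta|\mathcal T_x|\ge LP_x$. By independence and Jensen's inequality, the left side of (26) equals
$$\sum_{i\in\mathcal S_x}q_i\,\mathbb E_\beta\frac1{1+|\mathcal T_x\setminus\{i\}|+2\lambda/\eta}\ \ge\ \frac q{1+q+2/\eta}\ \ge\ \frac{LP_x}{1+L+2/\eta}.$$
This is at least $0.9P_x$ for small $\kappa$, which proves (26).

If $\mathcal T_x$ contains an empty server, then $h>0.9x$. Hence
$$h^+\ge0.9\int_0^{\max_id_i}(1-I_{\mathcal T_x})\,dx.$$
Since $\int_0^\infty P_x\,dx=\bar d$ and $\max_id_i\le C$, inequalities (22) and (26) give
$$\mathbb E_\beta\langle h^+\rangle\ge0.81\,\bar dT'-CY. \tag{27}$$

**Conclusion.** Combine (21), (23), (24), (25) and (27). Up to the error terms in the statement of the lemma, $\Sigma$ is at most
$$\lambda T'\Big(\nu-\big(0.81-C(\kappa+\sigma+\tau)\big)\bar d\Big).$$
Choose the constants so that $C(\kappa+\sigma+\tau)\le0.2$. By (17), this expression is then at most $T'F^*$. ∎
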